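# Compactness and thickness of the exceptional sets of perturbed optimization problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z$ be a nonempty closed bounded subset of a real Banach space $X$, and let $J:Z\to\mathbb R$ be upper semicontinuous and bounded from above. Peng and Li showed that the points $x$ at which $\sup_{z\in Z}\{J(z)+\|x-z\|\}$ is not attained form a set of the first category if $X$ is reflexive and Kadec, and a σ-porous set if $X$ is uniformly convex and $J$ is bounded. We study how far these conclusions can be improved. In every infinite-dimensional space, the exceptional set can contain any prescribed σ-compact set. This lower bound is attained: every separable reflexive asymptotic $\ell_1$ space, for example Tsirelson's space, has an equivalent locally uniformly convex norm for which the exceptional set always lies in a σ-compact set, and so is Haar null. In contrast, every separable infinite-dimensional uniformly convex space contains one set $Z$ whose exceptional set, for $J\equiv0$, contains a translate of every σ-compact set. Finally, every separable infinite-dimensional Banach space has a closed unbounded subset for which the points without a nearest point include a translate of every compact set.

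*Keywords:* Perturbed optimization problem; Farthest point; Nearest point; σ-Compact set; Haar null set; Tsirelson's space

## 1. Introduction

Let $Z$ be a nonempty closed subset of a real Banach space $(X,\|\cdot\|)$ and let $J:Z\to\mathbb R$. We call the pair $(Z,J)$ *admissible* if $J$ is upper semicontinuous, is bounded from above and, when $Z$ is unbounded, satisfies $\limsup_{\|z\|\to\infty}J(z)/\|z\|<-1$. Then

$$\Phi(x)=\sup_{z\in Z}\{J(z)+\|x-z\|\},\qquad x\in X, \tag{1.1}$$

is finite and 1-Lipschitz. The problem $(x,J)$-sup asks for a point at which this supremum is attained. Its maximizing sequences are bounded, and their cluster points are solutions. We consider the exceptional sets

$$\mathcal N(Z,J)=\{x\in X:\ (x,J)\text{-sup has no solution}\},$$

$$\mathcal E(Z,J)=\{x\in X:\ \text{some maximizing sequence of }(x,J)\text{-sup has no convergent subsequence}\}.$$

Thus $\mathcal N(Z,J)\subseteq\mathcal E(Z,J)$. For bounded $Z$, the set $\mathcal N(Z)=\mathcal N(Z,0)$ consists of the points with no farthest point in $Z$.

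The theorems of Edelstein [12], Asplund [1] and Lau [15] on farthest points were extended to $(x,J)$-sup by Baranger [2] and Cobzaş [7]. Peng and Li [18] proved that $\mathcal E(Z,J)$ is of the first category if $X$ is Kadec and $Z$ is boundedly relatively weakly compact; see also [19]. Following De Blasi, Myjak and Papini [8], they also proved that $\mathcal N(Z,J)$ is σ-porous if $X$ is uniformly convex and $J$ is bounded.

Christensen [6] asked whether nearest points exist almost everywhere, that is, outside a Haar null set. Using a construction of Matoušek and Matoušková [16], Duda [10] gave a negative answer in $\ell_2$, both for nearest and for farthest points. For nearest points, the answer is also negative in separable infinite-dimensional spaces with modulus of convexity of power type [10,11]. By Konyagin's theorem [14], it is negative in spaces which are not both reflexive and Kadec.

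We show that for the problem $(x,J)$-sup the answer depends on the space. In Section 2 we renorm every separable reflexive asymptotic $\ell_1$ space so that $\mathcal E(Z,J)$ is σ-compact for all admissible pairs. As far as we know, these are the first infinite-dimensional spaces in which every closed bounded set has farthest points almost everywhere. No infinite-dimensional space does better, because every σ-compact set lies in some $\mathcal N(Z)$.

Section 3 shows that the opposite happens in the setting of the porosity theorem. In every separable infinite-dimensional uniformly convex space, with its given norm, a single set $\mathcal N(Z)$ contains a translate of every σ-compact set. This strengthens Duda's negative answer even in $\ell_2$. In Section 4 we answer Christensen's question on nearest points negatively in every separable infinite-dimensional Banach space.

We write $\mathbf B(x,r)$ for a closed ball, $\mathbf B$ and $\mathbf S$ for the unit ball and unit sphere, and $\langle\cdot,\cdot\rangle$ for the pairing of $X^*$ with $X$. A set is σ-compact if it is a countable union of norm compact sets.

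**Definition 1.1.** A subset $A$ of a separable Banach space $X$ is called

(i) *Haar null* if there are a Borel set $A'\supseteq A$ and a Borel probability measure on $X$ which vanishes on all translates of $A'$;

(ii) *thick* if it contains a translate of every compact subset of $X$;

(iii) *strongly thick* if it contains a translate of every σ-compact subset of $X$.

A thick set is not Haar null, since a Borel probability measure on $X$ is carried by a σ-compact set. In infinite dimensions every σ-compact set is Haar null; see [4, Chapter 6].

## 2. Compactness

In this section we find the smallest possible class of exceptional sets. It occurs in spaces of the following kind; see [17].

**Definition 2.1.** An infinite-dimensional Banach space $X$ is *asymptotic $\ell_1$* if there is $C$ such that, for every $n$,

$$\exists X_1\ \forall x_1\in X_1\cap\mathbf S\ \cdots\ \exists X_n\ \forall x_n\in X_n\cap\mathbf S:\qquad \sum_{i=1}^n|a_i|\le C\Big\|\sum_{i=1}^na_ix_i\Big\|\quad\text{for all }a_i\in\mathbb R,$$

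where the $X_i$ are closed subspaces of finite codimension.

The standard separable reflexive example is Tsirelson's space, in the form given by Figiel and Johnson [13]. The section has two main results.

**Theorem 2.1.** *Let $X$ be a separable reflexive asymptotic $\ell_1$ space. Then $X$ has an equivalent locally uniformly convex norm for which $\mathcal E(Z,J)$ is σ-compact for every admissible pair $(Z,J)$. Every equivalent norm on $X$ is a limit of such norms, uniformly on bounded sets.*

**Theorem 2.2.** *Let $K$ be a σ-compact subset of an infinite-dimensional Banach space. Then $K\subseteq\mathcal N(Z)$ for some nonempty closed set $Z\subseteq\mathbf B$.*

**Remark 2.1.** For the norms of Theorem 2.1, the two results give an exact description: a set lies in some $\mathcal N(Z,J)$, or in some $\mathcal E(Z,J)$, if and only if it lies in a σ-compact set. In particular, all exceptional sets are Haar null.

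We use the following embedding theorem of Odell, Schlumprecht and Zsák [17, Corollary 4.9], stated after the usual bimonotone renorming. For Tsirelson's space it holds with $Y=X$ and $C=2$ by the definition of the norm.

**Lemma 2.1.** *A separable reflexive asymptotic $\ell_1$ space $X$ is isomorphic to a subspace of a reflexive space $(Y,|\cdot|)$ with a finite-dimensional decomposition, whose partial sum projections $P_0=0,P_1,P_2,\dots$ have the following properties. All $P_n-P_m$ have norm at most one, and for some $C\ge1$,*

$$\sum_{i=1}^n|(P_{k_i}-P_{k_{i-1}})y|\le C|y|\qquad\text{whenever }y\in Y\text{ and }n=k_0\le k_1\le\dots\le k_n. \tag{2.1}$$

Regard $X$ as a subspace of $Y$ and put $Q_n=\mathrm{Id}-P_n$. Define

$$\Lambda(y)=\sup\Big\{|P_ny|+\frac1{2C}\sum_{i=1}^n|(P_{k_i}-P_{k_{i-1}})y|:\ 2\le n=k_0\le k_1\le\dots\le k_n\Big\}. \tag{2.2}$$

Then $\Lambda$ is a norm and $|y|\le\Lambda(y)\le\frac32|y|$. Let $\|\cdot\|_0$ be any equivalent norm on $X$. Let $\|\cdot\|_1$ be an equivalent locally uniformly convex norm, which exists by Kadec's theorem [9, Chapter II]. For $t>0$, set

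$$\|x\|=\|x\|_0+t\|x\|_1+t\sum_{k=0}^\infty2^{-k}\Lambda(Q_kx),\qquad x\in X. \tag{2.3}$$

Summing over tails is a standard renorming device; the particular form of (2.2) is what matters here. The norm (2.3) is the sum of a locally uniformly convex norm and a continuous seminorm, so it is locally uniformly convex. It tends to $\|\cdot\|_0$, uniformly on bounded sets, as $t\to0$. Until the end of the proof of Theorem 2.1, $X$ carries the norm (2.3) and $(Z,J)$ is admissible.

**Lemma 2.2.** *Let $\{x_m\}\subset X$ be weakly convergent and have no norm convergent subsequence. Then there are $\kappa>0$, $x_m^*\in X^*$ and $l_m\in\mathbb N$ such that $\|x_m\|-\langle x_m^*,x_m\rangle\to0$ and*

$$\langle x_m^*,x\rangle+\kappa|Q_{l_m}x|\le\|x\|\qquad\text{for all }x\in X,\ m\in\mathbb N. \tag{2.4}$$

**Proof.** Let $\bar x$ be the weak limit and let $\varepsilon=\liminf_m|x_m-\bar x|>0$. Fix $k$ with $|Q_k\bar x|<\varepsilon/3$, and put $y_m=Q_kx_m$ and $\bar y=Q_k\bar x$. Since $P_k$ has finite rank,

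$$\liminf_m|y_m|\ge\varepsilon-|\bar y|>2|\bar y|. \tag{2.5}$$

For each $m$, choose $n=n_m$ and $k_0,\dots,k_n$ which realize $\Lambda(y_m)$ in (2.2) to within $1/m$. By (2.1),

$$|P_{n_m}y_m|\ge\tfrac12|y_m|-\tfrac1m.$$

For fixed $n$ we have $|P_ny_m|\to|P_n\bar y|\le|\bar y|$. Hence (2.5) forces $n_m\to\infty$.

One of the $n_m$ blocks $(P_{k_i}-P_{k_{i-1}})y_m$ has norm at most $C|y_m|/n_m$. Merging it with an adjacent block lowers the sum of the norms of the blocks by at most $2C|y_m|/n_m$. We obtain integers $n_m=k_0'\le\dots\le k'_{n_m-1}$ such that the seminorms

$$\nu_m(y)=|P_{n_m}y|+\frac1{2C}\sum_{i=1}^{n_m-1}|(P_{k'_i}-P_{k'_{i-1}})y|$$

satisfy $\Lambda(y_m)-\nu_m(y_m)\to0$. One more block is now allowed in (2.2). Letting its right end tend to infinity gives

$$\nu_m(y)+\frac1{2C}|Q_{k'_{n_m-1}}y|\le\Lambda(y),\qquad y\in Y.$$

Let $\mu_m$ be the seminorm obtained from (2.3) by replacing the single term $\Lambda(Q_kx)$ by $\nu_m(Q_kx)$. Put $\kappa=t2^{-k}/(2C)$ and $l_m=\max\{k,k'_{n_m-1}\}$. Then $\|x_m\|-\mu_m(x_m)\to0$, and $\mu_m(x)+\kappa|Q_{l_m}x|\le\|x\|$ on $X$. The Hahn–Banach theorem gives $x_m^*\le\mu_m$ with $\langle x_m^*,x_m\rangle=\mu_m(x_m)$, as required. □

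**Lemma 2.3.** *For each $x\in\mathcal E(Z,J)$ there are $\kappa(x)>0$ and $a(x)\in X^*$ such that, whenever $u_j\to u$ weakly in $X$,*

$$\liminf_j\Phi(u_j)\ge\Phi(x)+\langle a(x),u-x\rangle+\kappa(x)\liminf_j|u_j-u|. \tag{2.6}$$

**Proof.** By reflexivity, $(x,J)$-sup has a weakly convergent maximizing sequence $\{z_m\}$ with no norm convergent subsequence. Apply Lemma 2.2 to $x_m=x-z_m$ and put $\kappa(x)=\kappa$. By (2.4), $\|x_m^*\|\le1$, so we may assume that $\{x_m^*\}$ converges weakly to some $a(x)$. Again by (2.4),

$$\Phi(u_j)\ge J(z_m)+\langle x_m^*,x-z_m\rangle+\langle x_m^*,u_j-x\rangle+\kappa|Q_{l_m}(u_j-z_m)|. \tag{2.7}$$

For every $l\ge l_m$,

$$\liminf_j|Q_{l_m}(u_j-z_m)|\ge\liminf_j|Q_l(u_j-z_m)|\ge\liminf_j|u_j-u|-|Q_l(u-z_m)|,$$

and the last term tends to zero as $l\to\infty$. Now let $j\to\infty$ and then $m\to\infty$ in (2.7). The sum of the first two terms on the right tends to $\Phi(x)$, and (2.6) follows. □

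**Proof of Theorem 2.1.** We split the exceptional set according to the position of $a(x)$ in the separable space $X^*$, as Preiss and Zajíček [21] do with subgradients. Let $\{a_s\}$ be dense in $X^*$ and let $|\cdot|_*$ be the norm on $X^*$ dual to $|\cdot|$. The sets

$$A_{r,s}=\{x\in\mathcal E(Z,J):\ \|x\|\le r,\ \kappa(x)\ge2/r,\ |a(x)-a_s|_*\le1/r\},\qquad r,s\in\mathbb N,$$

cover $\mathcal E(Z,J)$. We show that each is relatively compact.

Let $\{u_j\}\subseteq A_{r,s}$. After passing to a subsequence, $u_j\to u$ weakly, $|u_j-u|\to L$ and $\Phi(u_j)\to\varphi$. Inequality (2.6) with $x=u_i$ yields

$$\varphi\ge\Phi(u_i)+\langle a_s,u-u_i\rangle-\frac{|u-u_i|}r+\frac{2L}r.$$

Letting $i\to\infty$, we get $\varphi\ge\varphi+L/r$. Thus $L=0$, and $u_j\to u$ in norm.

It remains to see that $\mathcal E(Z,J)$ is an $F_\sigma$-set. Put $Z(x,\delta)=\{z\in Z:J(z)+\|x-z\|>\Phi(x)-\delta\}$. Then $x\notin\mathcal E(Z,J)$ if and only if, for every $k$, some $Z(x,\delta)$ has a finite $1/k$-net. For fixed $k$ this is an open condition, since $Z(x',\delta/2)\subseteq Z(x,\delta)$ when $\|x-x'\|<\delta/4$. □

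For Theorem 2.2, and again in Section 3, we need to combine countably many examples into one. Call a set $G\subset X$ *evasive* for $A\subseteq X$ if $G$ is bounded and countably infinite, has no accumulation point, and for each $g\in G$ there is $\gamma(g)>0$ with

$$\sup_{g'\in G}\|x+g'\|\ge\|x+g\|+\gamma(g)\qquad\text{for all }x\in A. \tag{2.8}$$

**Lemma 2.4.** *Let $D$ be a linear subspace of a Banach space $X$, and let $A_1,A_2,\ldots\subseteq X$. Suppose that for all $r\in\mathbb N$, $p\in D\cap\mathbf B$ and $\rho\in(0,1]$, some $G\subseteq D\cap\mathbf B(0,\rho)$ is evasive for $A_r+p$. Then $\bigcup_rA_r\subseteq\mathcal N(Z)$ for some nonempty closed $Z\subseteq\mathbf B$.*

**Proof.** We define families $\mathcal B_r$ of closed balls with centers in $D$, starting from $\mathcal B_0=\{\mathbf B\}$. Given $\mathbf B(p,2\rho)\in\mathcal B_{r-1}$, take a set $G=\{g_1,g_2,\dots\}\subseteq D\cap\mathbf B(0,\rho)$ which is evasive for $A_r+p$. The successors of this ball are

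$$\mathbf B\big(p+g_k,\ \min\{\rho/k,\gamma(g_k)/2\}\big)\subseteq\mathbf B(p,2\rho),\qquad k\in\mathbb N. \tag{2.9}$$

Let $\mathcal B_r$ consist of all successors of members of $\mathcal B_{r-1}$. The family (2.9) is locally finite, because its radii tend to zero and $G$ has no accumulation point. By induction, each $\mathcal B_r$ is locally finite. Hence $W=\bigcap_r\bigcup\mathcal B_r$ is closed. By completeness, $W$ meets every ball of the construction.

Let $x\in A_r$ and $w\in W$. Then $w$ lies in a member of $\mathcal B_r$, say the $k$th ball of (2.9). By (2.8), $\sup_l\|x+p+g_l\|$ is not attained, so it equals $\limsup_l\|x+p+g_l\|$. Since the radii in (2.9) tend to zero,

$$\sup_{w'\in W}\|x+w'\|\ge\sup_l\|x+p+g_l\|\ge\|x+p+g_k\|+\gamma(g_k)>\|x+w\|.$$

Thus $Z=-W$ has the required property. □

**Proof of Theorem 2.2.** By Lemma 2.4 with $D=X$, it suffices to find, for a compact set $A$ and $\delta>0$, a subset of $\mathbf B(0,4\delta)$ which is evasive for $A$.

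By compactness, there is a finite set $F\subset\mathbf B(0,3\delta)$ with $\max_{\xi\in F}\|x+\xi\|>\|x\|+2\delta$ on $A$. Take $\{w_m\}\subset\mathbf B(0,\delta)$ with no convergent subsequence. The 1-Lipschitz functions $\psi_m(x)=\max_{\xi\in F}\|x+\xi+w_m\|$ satisfy $\psi_m(x)\ge\|x\|+\delta$ on $A$. By the Arzelà–Ascoli theorem, we may assume that $|\psi_m-\psi|\le2^{-m-1}\delta$ on $A$ for some function $\psi$. The set

$$G=\{(1-2^{-m})(\xi+w_m):\ \xi\in F,\ m\in\mathbb N\}$$

is infinite and has no accumulation point. For $x\in A$ we have $\sup_{g\in G}\|x+g\|\ge\psi(x)$, whereas an element $g$ with index $m$ satisfies

$$\|x+g\|\le(1-2^{-m})\psi_m(x)+2^{-m}\|x\|\le\psi_m(x)-2^{-m}\delta\le\psi(x)-2^{-m-1}\delta.$$

Hence $G$ is evasive for $A$. □

## 3. Thickness

In Theorem 2.2 the set $Z$ depends on $K$. Under uniform convexity, one set $Z$ serves for all $K$, up to translation.

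**Theorem 3.1.** *Let $X$ be a separable infinite-dimensional uniformly convex Banach space. Then there is a nonempty closed set $Z\subseteq\mathbf B$ such that $\mathcal N(Z)$ is strongly thick.*

**Remark 3.1.** Thus "σ-porous" in [18, Theorem 3.1] cannot be replaced by "Haar null" in any of these spaces, even for $J\equiv0$. Moreover, for every σ-finite Borel measure $\mu$ on $X$ there is $u$ such that $u+x$ has no farthest point in $Z$ for $\mu$-almost every $x$. The set $\mathcal N(Z)$ also contains a coset of the range of every compact operator into $X$, and in particular a dense affine subspace.

We start from the spreading models of Brunel and Sucheston [5], taken over the whole space as in [3]. The first lemma is standard and does not need uniform convexity.

**Lemma 3.1.** *Let $X$ be separable, reflexive and infinite-dimensional. There are a weakly null sequence $\{w_n\}\subset\mathbf S$ and finite-dimensional subspaces $H_1\subseteq H_2\subseteq\cdots$, with dense union and $w_n\in H_n$, such that the following hold.*

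(i) *For every $x\in X$ and every finite real sequence $\alpha=(a_1,\dots,a_l)$, the limit*

$$f(x;\alpha)=\lim_{n_1\to\infty,\ n_1<\dots<n_l}\Big\|x+\sum_{t=1}^la_tw_{n_t}\Big\|$$

*exists. If $x\in H_N$, $\max\{\|x\|,l,|a_1|,\dots,|a_l|\}\le N$ and $N<n_1<\dots<n_l$, then*

$$\Big|\,\Big\|x+\sum_{t=1}^la_tw_{n_t}\Big\|-f(x;\alpha)\Big|\le\frac1N. \tag{3.1}$$

(ii) *Deleting entries of $\alpha$ does not increase $f(x;\alpha)$. For every $t$,*

$$f(x;\alpha)\ge\max\{\|x\|,\ |a_t|-\|x\|\}\ge|a_t|/2. \tag{3.2}$$

**Proof.** Take a weakly null sequence in $\mathbf S$. Ramsey's theorem and a diagonal argument give a subsequence for which the limits exist on a countable dense set of pairs $(x,\alpha)$. The norms involved are 1-Lipschitz in $x$ and in each $a_t$. So the limits exist everywhere and, for fixed $l$, uniformly on compact sets.

Let $\{x_n\}$ be dense in $X$. Having selected $w_1,\dots,w_N$, put $H_N=\operatorname{span}\{x_1,w_1,\dots,x_N,w_N\}$, and discard finitely many of the remaining terms so that (3.1) holds. This proves (i).

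By Mazur's theorem, every tail of $\{w_n\}$ has convex combinations of arbitrarily small norm. Put such a combination in place of $w_{n_t}$, with the earlier indices before it and the later indices beyond it. Convexity of the norm then shows that deleting $a_t$ does not increase $f$. Deleting all entries, or all but $a_t$, gives (3.2). □

The function $f$ is convex in $\alpha$ and 1-Lipschitz in each entry, and zero entries may be omitted. Commas in its argument denote concatenation. In the rest of this section $X$ is as in Theorem 3.1.

The value of $f$ may depend on the order of the entries, and the norm need not be smooth. To overcome this, we construct sequences after which a further small entry has little effect. Let $b_k=4^{-k^2}$. Let $\beta_k$ consist of $2$ copies of $b_1$, then $4$ copies of $b_2$, and so on, ending with $2^k$ copies of $b_k$. Note that

$$\sum_{j\ge1}2^jb_j\le1,\qquad\sum_{j>k}2^jb_j\le8^{-k}b_k. \tag{3.3}$$

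**Lemma 3.2.** *There are numbers $s_k\to0$ such that, for all $x$, $\alpha$ and $\varepsilon>0$,*

$$f(x;\alpha,\varepsilon\beta_l,d)\le f(x;\alpha,\varepsilon\beta_l)+s_kd\qquad\text{whenever }l\ge k\text{ and }0\le d\le\varepsilon b_k.$$

**Proof.** Let $\lambda_k=f(0;1,\dots,1)$, with $2^k$ entries. Consider two successive sums of $2^k$ vectors $w_n$. As the indices tend to infinity, their norms tend to $\lambda_k$, and by Lemma 3.1(ii) their distance tends to a number at least $\lambda_k$. Uniform convexity gives $\lambda_{k+1}\le2(1-\delta)\lambda_k$ with $\delta>0$ independent of $k$. Hence $s_k=2^{-k}\lambda_k+8^{-k}$ tends to zero.

Put $L=2^k$ and $a=\varepsilon b_k$. The sequence of $L+1$ copies of $a$ is the average of the $L+1$ sequences in which one entry is $0$ and the others are $a+a/L$. Therefore

$$f(x;\alpha,\varepsilon\beta_k,a)\le f(x;\alpha,\varepsilon\beta_k)+a\lambda_k/L.$$

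By (3.3) and Lemma 3.1(ii),

$$f(x;\alpha,\varepsilon\beta_l,a)\le f(x;\alpha,\varepsilon\beta_k,a)+8^{-k}a\le f(x;\alpha,\varepsilon\beta_l)+s_ka.$$

Convexity in the last entry extends this to $0\le d\le a$. □

Split $\{w_n\}$ into consecutive groups, the $n$th having one more term than $\beta_n$. Let $v_n$ be the first vector of the $n$th group, and let $y_n$ be the combination of its other vectors with coefficients $\beta_n$. Let $E_n=H_{e(n)}$, where $e(n)$ is the last index in the group. Then $v_n,y_n\in E_n\cap\mathbf B$. By (3.2) and (3.3),

$$\liminf_m\|x+cv_m+\varepsilon y_m\|\ge\varepsilon/8\qquad\text{for all }x\in X\text{ and }c,\varepsilon>0. \tag{3.4}$$

The next lemma says that a small component $dv_n$ of $x$ makes $v_n$ a better direction than the other $v_m$, even when a much larger vector $\varepsilon y_{m'}$ is added.

**Lemma 3.3.** *Let $R\ge1$ and $0<\gamma\le1$. There are $d\in(0,\gamma/4]$, $\theta\in(0,1/2)$ and $N_0\in\mathbb N$ with the following property. Suppose that*

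$$m,n>N\ge N_0,\qquad m\ne n,\qquad\|x\|\le R,\qquad\operatorname{dist}(x-dv_n,E_N)\le\theta.$$

*Then*

(i) $\|x+cv_n\|\ge\|x+cv_m\|+10\theta c$ *for $0<c\le1$;*

(ii) $\|x+cv_n+\varepsilon y_{n'}\|\ge\|x+cv_m+\varepsilon y_{m'}\|+10\theta$ *for $c,\varepsilon\in[\gamma,1]$, $n'\ge n$ and $m'\ge m$.*

**Proof.** For $0<t\le1$, let

$$\omega(t)=\inf\Big\{\max\{\|x_1\|,\|x_2\|\}-\Big\|\frac{x_1+x_2}2\Big\|:\ x_1,x_2\in\mathbf B(0,R+4),\ \|x_1-x_2\|\ge t\Big\}.$$

This function is nondecreasing and at most $t/2$, and it is positive by uniform convexity. Let $x_1,x_2$ be as in this infimum, with $\|x_2\|\le\|x_1\|+\eta$ for some $\eta\ge0$. Convexity on the two halves of $[x_1,x_2]$ gives

$$\|(1-s)x_1+sx_2\|\le\|x_1\|+2s\eta-2\min\{s,1-s\}\,\omega(t),\qquad0\le s\le1. \tag{3.5}$$

Choose $k$ with $s_k\le\omega(\gamma/2)/2$. Put $d=\gamma b_k$ and $\theta=d\,\omega(d/2)/28$, and choose $l\ge k$ with $b_l\le\theta/2$. Take $N_0\ge\max\{2/\theta,\ R+1,\ 2^{l+1}\}$.

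Given $x$, choose $q\in E_N$ with $\|x-q-dv_n\|\le\theta$. Then $\|q\|\le R+1$. For $j>N$, the vector $y_j$ is within $\theta/2$ of its initial part with coefficients $\beta_l$. Hence, by (3.1), each norm in (i) and (ii) is within $2\theta$ of the corresponding value of $f(q;\cdot)$, in which $\varepsilon y_j$ contributes $\varepsilon\beta_l$. Also $\|v_n-v_m\|\ge1-\theta\ge1/2$ by (3.1) and (3.2).

(i) Put $x_1=x+cv_n$, $x_2=x-dv_n+(c+d)v_m$ and $s=c/(c+d)$. Then $(1-s)x_1+sx_2=x+cv_m$ and $\|x_1-x_2\|\ge d/2$. Both $\|x_1\|$ and $\|x_2\|$ are within $2\theta$ of $f(q;c+d)$. Since $\min\{s,1-s\}\ge s(1-s)\ge sd/2$ and $s\ge c/2$, inequality (3.5) with $\eta=4\theta$ gives

$$\|x+cv_m\|\le\|x_1\|+s\big(8\theta-d\,\omega(d/2)\big)=\|x_1\|-20\theta s\le\|x_1\|-10\theta c.$$

(ii) Write $\beta=\varepsilon\beta_l$. Apply (3.5) to the vectors which define $f(q;c+d,0,\beta)$ and $f(q;0,c+d,\beta)$, and pass to the limit. Their norms have the same limit, and their distance is eventually at least $\gamma/2$. As $d\le c$ and $c+d\le2$, we obtain

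$$\max\{f(q;c,d,\beta),\ f(q;d,c,\beta)\}\le f(q;c+d,\beta)-d\,\omega(\gamma/2).$$

Since $d\le\varepsilon b_k$, Lemmas 3.2 and 3.1(ii) give

$$f(q;c,\beta,d)\le f(q;c,\beta)+s_kd\le f(q;c,d,\beta)+\tfrac12d\,\omega(\gamma/2).$$

So each of the numbers $f(q;d,c,\beta)$, $f(q;c,d,\beta)$ and $f(q;c,\beta,d)$ is at most $f(q;c+d,\beta)-14\theta$. The norm on the right of (ii) is within $2\theta$ of the first, second or third number, according as $n<m$, $m<n\le m'$ or $m'<n$. The norm on the left is within $2\theta$ of $f(q;c+d,\beta)$. This proves (ii). □

We now fix the scales. Let $\pi_1=1$. Given $\pi_i$, let $d_i,\theta_i,N_i$ be provided by Lemma 3.3 for $R=i$ and $\gamma=\pi_i/i$, and put $\pi_{i+1}=\theta_i\pi_i$. Then

$$\sum_{j\ge i}\pi_j\le2\pi_i,\qquad\sum_{j>i}d_j\le\theta_i/2. \tag{3.6}$$

Partition $\mathbb N$ into infinite sets $\Gamma_0,\Gamma_1,\dots$. For $r\ge2$ and $N\ge1$, let $A(r,N)$ be the set of all $x\in\mathbf B(0,r-2)$ for which there are integers $N=n_{r-1}<n_r<n_{r+1}<\cdots$ with

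$$n_i\in\Gamma_i,\qquad n_{i-1}\ge N_i,\qquad\operatorname{dist}(x-d_iv_{n_i},E_{n_{i-1}})\le\theta_i\qquad(i\ge r). \tag{3.7}$$

In the next lemma, the translation records how well the given set is approximated by the spaces $E_n$. A similar coding underlies Solecki's construction of thick sets [22].

**Lemma 3.4.** *The set $\bigcup_{r,N}A(r,N)$ is strongly thick.*

**Proof.** Let $K_1\subseteq K_2\subseteq\cdots$ be compact. Choose $n_0<n_1<\cdots$ such that, for all $i\ge1$, we have $n_i\in\Gamma_i$, $n_{i-1}\ge N_i$, and $\operatorname{dist}(x,E_{n_{i-1}})\le\theta_i/2$ for $x\in K_i$. Put $u=\sum_{i\ge1}d_iv_{n_i}$.

Given $x\in\bigcup_iK_i$, take $r\ge\|u+x\|+2$ with $x\in K_r$. Since $\sum_{j<i}d_jv_{n_j}\in E_{n_{i-1}}$, (3.6) shows that $u+x\in A(r,n_{r-1})$. □

**Lemma 3.5.** *Let $D=\bigcup_nE_n$, $p\in D\cap\mathbf B$ and $0<\rho\le1$. For all $r\ge2$ and $N\ge1$, some $G\subseteq D\cap\mathbf B(0,\rho)$ is evasive for $A(r,N)+p$.*

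**Proof.** Fix $M\ge N$ with $p\in E_M$. Put

$$c_0=\rho/3,\qquad\eta=c_0\min\{\theta_1,\dots,\theta_{r+M}\},\qquad\varepsilon=\eta\pi_I,$$

where $I\ge1/\eta$ is an integer. Consider all finite sequences of integers $\sigma=(m_0,\dots,m_j)$ with $j\ge0$ and $M<m_0<\dots<m_j$. If $m_0\in\Gamma_\ell$, set $c_t=\eta\pi_{\ell+t}$ for $t\ge1$, and define

$$g_\sigma=\sum_{t=0}^{j+1}c_tv_{m_t}+\varepsilon y_{m_{j+1}}. \tag{3.8}$$

Here $m_{j+1}>m_j$ is an additional index in $\Gamma_0$, depending on $\sigma$. We choose these indices along an enumeration of the sequences $\sigma$, so large that the vectors $g_\sigma$ are $\varepsilon/9$-separated. This is possible by (3.4). The set $G$ of all $g_\sigma$ lies in $D$ and has no accumulation point, and $\|g_\sigma\|\le c_0+2\eta+\varepsilon\le\rho$.

To verify (2.8), fix $\sigma$ and $x\in A(r,N)$, with $\{n_i\}$ as in (3.7). Let $i_0$ be the least index with $n_{i_0}>M$, so that $r\le i_0\le r+M$. Let $t\le j+1$ be the least index with $m_t\ne n_{i_0+t}$; it exists because $m_{j+1}\in\Gamma_0$. Put

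$$i=i_0+t,\qquad\sigma'=(n_{i_0},\dots,n_i),\qquad c=c_t,\qquad x'=x+p+\sum_{s<t}c_sv_{m_s}.$$

The coefficients $c_0,\dots,c_t$ are the same for $\sigma$ and $\sigma'$. Hence

$$x+p+g_\sigma=x'+cv_{m_t}+h+\varepsilon y_{m'},\qquad x+p+g_{\sigma'}=x'+cv_{n_i}+h'+\varepsilon y_{n'},$$

where $m'\ge m_t$, $n'\ge n_i$, and $h,h'$ collect the remaining terms of the sums in (3.8). If $t=0$, then $c\theta_i\ge\eta$. If $t\ge1$, then $c=\eta\pi_i$ and $c\theta_i=\eta\pi_{i+1}$. In both cases (3.6) gives $\|h\|,\|h'\|\le2c\theta_i$.

With $N'=\max\{M,n_{i-1}\}$ we have

$$m_t,n_i>N'\ge N_i,\qquad\|x'\|\le r\le i,\qquad\operatorname{dist}(x'-d_iv_{n_i},E_{N'})\le\theta_i.$$

So Lemma 3.3 applies to $x'$, and we distinguish two cases.

If $t=0$ or $i<I$, then $\varepsilon\le c\theta_i$. Lemma 3.3(i) gives

$$\|x+p+g_{\sigma'}\|-\|x+p+g_\sigma\|\ge10c\theta_i-6c\theta_i=4c\theta_i.$$

If $t\ge1$ and $i\ge I$, then $\varepsilon\ge c=\eta\pi_i\ge\pi_i/i$. By Lemma 3.3(ii), the same difference is at least $10\theta_i-4c\theta_i\ge4c\theta_i$.

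Finally, $c\theta_i\ge\eta\pi_{i+1}\ge\eta\pi_{r+M+j+2}$, and the last number does not depend on $x$. This proves (2.8). □

**Proof of Theorem 3.1.** By Lemma 3.5, the countable family of sets $A(r,N)$ satisfies the hypothesis of Lemma 2.4. Hence its union lies in $\mathcal N(Z)$ for some nonempty closed $Z\subseteq\mathbf B$. That union is strongly thick by Lemma 3.4. □

**Remark 3.2.** Theorems 2.1 and 3.1 describe two extremes and do not classify all norms. We do not know whether $\ell_2$ has an equivalent norm for which all the sets $\mathcal N(Z)$ are Haar null. By Theorem 3.1, such a norm cannot be uniformly convex.

## 4. Nearest points

We finally show that Theorem 2.1 has no counterpart for the minimization problem $\inf_{z\in Z}\{J(z)+\|x-z\|\}$ over closed sets, even for $J\equiv0$. No assumption on the norm is needed.

**Theorem 4.1.** *Every separable infinite-dimensional Banach space contains a nonempty closed set $Z$ such that the points with no nearest point in $Z$ form a thick set.*

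**Remark 4.1.** Consequently, a separable Banach space is finite-dimensional if and only if every nonempty closed subset admits nearest points outside a Haar null set.

Uniform convexity is replaced by the following form of Stegall's variational principle [23]; see [20, Section 5].

**Lemma 4.1.** *Let $X$ be reflexive and let $\tau:X\to\mathbb R$ be continuous, with $\tau(x)\ge\|x\|$ for all $x$. Then there are $x^*\in X^*$ with $\|x^*\|\le1/2$ and $p\in X$ such that every minimizing sequence of $\tau-x^*$ converges to $p$.*

Suppose for now that $X$ is separable, reflexive and infinite-dimensional, and take $w_n$, $H_n$ and $f$ from Lemma 3.1. Apply Lemma 4.1 to $\tau(x)=f(x;1)$. Put $a=\tau(p)$, which is at least $1/2$ by (3.2), and define

$$h(x)=a+\langle x^*,x\rangle,\qquad\Delta(t)=\inf\{\tau(p+y)-h(y):\ \|y\|\ge t\}\quad(t\ge0).$$

The function $\Delta$ is nonnegative and nondecreasing, and $\Delta(t)>0$ for $t>0$. For $\|s\|\le1/4$ and $0<\eta\le1/8$, let

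$$\lambda=\lambda(s,\eta)=(h(s)+\eta)/a\in[3/4,3/2].$$

Then, for every $y\in X$,

$$f(y-s+\lambda p;\lambda)=\lambda\,\tau\Big(p+\frac{y-s}\lambda\Big)\ge h(y)+\eta+\tfrac12\Delta\big(\|y-s\|/2\big). \tag{4.1}$$

Define new scales by $d_1=1/8$, $\theta_i=\min\{d_i/8,\Delta(d_i/8)/4\}$ and $d_{i+1}=\theta_i/4$. Fix an even integer $n_0\ge1/\theta_1$. Let $A$ be the set of all $x\in\mathbf B(0,1/4)$ for which $n_0$ can be continued to an increasing sequence $\{n_i\}$ of even integers with

$$n_{i-1}\ge1/\theta_i,\qquad\operatorname{dist}(x-d_iw_{n_i},H_{n_{i-1}})\le\theta_i\qquad(i\ge1). \tag{4.2}$$

Since $\sum_{j>i}d_j\le\theta_i/2$, the proof of Lemma 3.4 shows that $A$ contains a translate of every compact subset of $\mathbf B(0,\theta_1/2)$.

**Lemma 4.2.** *Let $s\in A$, $0<\eta\le1/8$ and $\lambda=\lambda(s,\eta)$. For all sufficiently large odd $m$, the point $z=s-\lambda(p+w_m)$ satisfies $\|x-z\|>h(x)$ for every $x\in A$.*

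**Proof.** Let $\{n_i'\}$ be a sequence as in (4.2) for $s$, and fix $j$ with $2\theta_j<\eta/4$. Take an odd $m>n'_{j-1}$ so large that $|\langle x^*,w_n\rangle|\le\eta/4$ for $n>m$, and that

$$\|y-s+\lambda p+\lambda w_m+dw_n\|\ge f(y-s+\lambda p;\lambda)-\eta/2 \tag{4.3}$$

for all $y\in H_{m-1}\cap\mathbf B$, $d\in[0,1]$ and $n>m$. The latter follows from (3.1) and Lemma 3.1(ii), after approximating $\lambda p-s$ by an element of $H_{m-1}$.

Let $x\in A$, with sequence $\{n_i\}$. Let $i$ be the least index below $j$ with $n_i\ne n_i'$, or $i=j$ if there is none. Then $n_{i-1}=n'_{i-1}<m$. Choose $q\in H_{n_{i-1}}$ with $\|x-q-d_iw_{n_i}\|\le\theta_i$. Put $y=q+d_iw_{n_i}$ if $n_i<m$, and $y=q$ if $n_i>m$. In both cases $y\in H_{m-1}\cap\mathbf B$ and $h(y)\ge h(x)-\theta_i-\eta/4$. By (4.3) and (4.1),

$$\|x-z\|-h(x)\ge\eta/4-2\theta_i+\tfrac12\Delta\big(\|y-s\|/2\big). \tag{4.4}$$

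If $i=j$, the right side is positive. If $i<j$, choose $q'\in H_{n_{i-1}}$ with $\|s-q'-d_iw_{n_i'}\|\le\theta_i$. Since $n_i\ne n_i'$ and $\|q-q'\|\le1$, (3.1) and (3.2) give

$$\|y-s\|\ge\|y-q'-d_iw_{n_i'}\|-\theta_i\ge d_i/2-2\theta_i\ge d_i/4.$$

The last term of (4.4) is then at least $2\theta_i$, so the right side is again positive. □

**Proof of Theorem 4.1.** If $X$ is not reflexive, James' theorem gives a functional which does not attain its norm. Let $Z$ be its kernel. No point outside $Z$ has a nearest point in $Z$, and $X\setminus Z$ is thick.

Now let $X$ be reflexive. Take a sequence $\{s_k\}$ in $A$ which has every point of $A$ as a cluster point, and put $\lambda_k=\lambda(s_k,1/(8k))$. Choose odd integers $m_1<m_2<\cdots$ so that the points

$$z_k=s_k-\lambda_k(p+w_{m_k})$$

satisfy the conclusion of Lemma 4.2 and are $1/4$-separated. The separation is possible by (3.2), as $\lambda_k/2\ge3/8$. Thus $Z_0=\{z_k:k\in\mathbb N\}$ is closed and bounded.

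Let $x\in A$. Along a subsequence with $s_k\to x$, we have $\lambda_k\to h(x)/a$ and $\|p+w_{m_k}\|\to a$, so $\|x-z_k\|\to h(x)$. On the other hand, $\|x-z_k\|>h(x)$ for every $k$. Hence $x$ has no nearest point in $Z_0$.

Choose $\rho$ with $A\cup Z_0\subseteq\mathbf B(0,\rho)$, and points $u_k$ with $\|u_k-u_l\|\ge4(k+l)\rho$ for $k\ne l$. The set

$$Z=\bigcup_{k\ge1}(u_k+kZ_0)$$

is closed. A point of $u_k+kA$ is within $2k\rho$ of the $k$th piece of $Z$ and at least $3k\rho$ from all other pieces. So it has no nearest point in $Z$. Every compact set lies in $\mathbf B(0,k\theta_1/2)$ for some $k$, and therefore has a translate in $u_k+kA$. □
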